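# On the Burn-in of the Exchange Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** The exchange algorithm inherits uniform and geometric ergodicity from the ideal Metropolis–Hastings chain when any two distributions of the model overlap by at least some $\delta>0$. We determine how much can be lost in this inheritance. Fix a model on a convex parameter set that is continuous in total variation and has minimal overlap $\delta\in(0,1)$, and fix any posterior with a positive density. Among proposals for which Metropolis–Hastings mixes in $t$ steps from every starting point, the largest mixing time of the exchange chain is $\exp(\kappa_1t-c_1\sqrt t+o(\sqrt t))$. Among proposals for which the exchange chain mixes in $t$ steps, the largest mixing time of lazy Metropolis–Hastings is $\exp(\kappa_2t-c_2\sqrt t+o(\sqrt t))$. The four constants are explicit, positive, and depend only on $\delta$. For general Peskun-ordered reversible chains, the sharp exponent in the second comparison is $1/e$. Finally, a one-step drift and minorization condition for Metropolis–Hastings with drift rate $\lambda$ guarantees a quantitative geometric bound for the exchange chain if and only if $\lambda<e^{-\kappa_1}$. The extremal proposals are specially constructed and are not random walks.

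## 1. Introduction

Many statistical models have a likelihood
$$p_\theta(x)=f_\theta(x)/Z(\theta)$$
whose numerator is cheap to compute and whose denominator is out of reach.

**Example 1 (Ising and exponential random graph models).** Here $x$ is a spin configuration or a graph, and $f_\theta(x)=e^{\theta\cdot T(x)}$. The function $Z(\theta)$ is a sum with exponentially many terms.

For such a model, the Metropolis–Hastings chain $P_{\rm MH}$ targeting the posterior cannot be run. The exchange algorithm $P_{\rm EX}$ of Murray, Ghahramani and MacKay [13] avoids $Z$ by simulating one auxiliary data set per step. It keeps the posterior invariant but rejects more often.

Wang [23] compared the two chains in both directions. If the likelihood ratio is *uniformly non-negligible*, then uniform or geometric ergodicity passes from $P_{\rm MH}$ to $P_{\rm EX}$ [23, Theorem 5]. With no condition on the model, it passes from $P_{\rm EX}$ to the lazy version of $P_{\rm MH}$ [23, Theorem 4]. In the uniform case, both proofs transfer an $n$-step minorization and lose a factor exponential in $n$. Wang closes by asking for quantitative bounds, and in particular for drift and minorization conditions for $P_{\rm EX}$.

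Under uniform non-negligibility, the right spectral gaps of the two chains agree up to a constant factor. One might therefore expect the exponential losses to be artifacts of the proofs. We show that they are real and find their exact size. Write
$$\delta=1-\sup_{\theta,\theta'}\|p_\theta-p_{\theta'}\|_{\rm TV}.$$
Our results on the exchange algorithm hold for every model and posterior satisfying the regularity assumption $(\mathcal B)$ of Section 2.3, with the worst case taken over proposals. They are as follows.

- For $0<\delta<1$, we find the worst-case mixing time of the exchange chain given that of Metropolis–Hastings, and of lazy Metropolis–Hastings given that of the exchange chain. Both are exponential, and we identify the first two terms of each exponent (Theorem 2).
- If a reversible chain mixes in $t$ steps, then the lazy version of any reversible chain above it in Peskun's ordering mixes in $e^{t/e+O(\sqrt t)}$ steps. The constant $1/e$ is optimal (Corollary 1).
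- For $\delta\ge1/2$, the worst-case slowdown of the exchange chain stays bounded exactly when $(1-\delta)\sqrt t$ does. For $\delta=0$ it is infinite (Corollary 2).
- For $0<\delta<1$, we find the exact drift rate below which a drift and minorization condition transfers to the exchange chain. Above that rate, the condition gives no bound at all on the burn-in of the exchange chain (Theorem 3).

Section 2 fixes the definitions and quotes the tools we need. Section 3 contains the results and their proofs, and Section 4 discusses their scope.

We now place these results in the literature. For randomized acceptance rules, inheritance of minorization goes back to Nicholls, Fox and Watt [14]. The closest quantitative work concerns the sensitivity of mixing times. Ding and Peres [5] showed that bounded changes of edge weights can change the order of the mixing time on bounded-degree graphs. Hermon and Peres [8] obtained the optimal effect in that class, which is to square the mixing time. Hermon and Kozma [7] treated Cayley graphs. The upper bounds in [7, 8] involve the size of the state space, so they say nothing about a posterior density. Ours depend only on $t$ and $\delta$. Our examples lie outside the bounded-degree class, and we know of no earlier sharp bound of this size-free kind.

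Several ingredients are borrowed. The examples in [5, 7, 8] use trees in which a perturbation alters the frequency of left turns, an idea due to Lyons [11] and Benjamini [4]. We also use a tree, and we stop it with Page's CUSUM rule [16]. The matching upper bound uses the change of measure behind the asymptotic optimality of that rule [9, 10]. We combine this with the relation between mixing and hitting large sets [1, 15, 17], in the form based on a maximal inequality [2]. The perturbation argument for drift conditions, as used in [12, 19], gives here the sufficient condition $\lambda<\delta$. For $\delta$ near $1$, Theorem 3 relaxes the requirement $1-\lambda>1-\delta$ to $1-\lambda>(1+o(1))(1-\delta)^2/8$, which is optimal.

## 2. Preliminaries

### 2.1. The exchange algorithm

Let $\Pi$ be the posterior on $\Theta\subset\mathbb R^d$, with density $\pi(\cdot|x)$. For a proposal density $q$, put
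$$a(\theta,\theta')=\frac{\pi(\theta'|x)q(\theta',\theta)}{\pi(\theta|x)q(\theta,\theta')}.$$
Metropolis–Hastings accepts $\theta'$ with probability $\min\{1,a\}$. The exchange algorithm draws $w\sim p_{\theta'}$ and accepts with probability $\min\{1,a\,p_\theta(w)/p_{\theta'}(w)\}$, an expression in which $Z$ cancels. Its overall acceptance probability satisfies
$$(1-\|p_\theta-p_{\theta'}\|_{\rm TV})\min\{1,a\}\le\int\min\{p_{\theta'}(w),a\,p_\theta(w)\}\,dw\le\min\{1,a\}.\tag{2.1}$$
Both inequalities appear in [23]. The first is an equality when $a=1$.

**Definition 1.** Let $P$ and $K$ be $\Pi$-reversible Markov kernels. We call $K$ a *$\delta$-thinning* of $P$ if, for every $\theta$,
$$K(\theta,d\theta')=r(\theta,\theta')P(\theta,d\theta')\quad\text{on }\{\theta'\ne\theta\},$$
where $r$ is measurable with values in $[\delta,1]$.

By (2.1), $P_{\rm EX}$ is a $\delta$-thinning of $P_{\rm MH}$. Being a $0$-thinning of $P$ means lying below $P$ in Peskun's ordering [18, 22] at every starting point.

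Uniform non-negligibility requires $\inf_{\theta,\theta'}\mathbb P_{w\sim p_{\theta'}}(p_\theta(w)>s\,p_{\theta'}(w))>0$ for some $s\in(0,1)$. If $\rho$ denotes the probability in this condition, then $s\rho\le\int\min\{p_\theta,p_{\theta'}\}\le s+\rho$. The condition is therefore equivalent to $\delta>0$.

### 2.2. Markov chain convergence

For a $\Pi$-reversible kernel $P$, write $P^L=(I+P)/2$ and
$$t_{\rm mix}(P)=\inf\Big\{n\ge1:\ \sup_\theta\|P^n(\theta,\cdot)-\Pi\|_{\rm TV}\le\tfrac14\Big\}.$$
The distance in this definition is non-increasing in $n$.

**Definition 2.** Let $0<\lambda<1$, $b<\infty$ and $\beta>0$. A kernel $P$ satisfies $\mathcal D(\lambda,b,\beta)$ with drift function $V:\Theta\to[1,\infty)$ if there are a set $C$ and a probability measure $\nu$ on $C$ such that:

- $PV\le\lambda V$ outside $C$;
- $V(\theta)\le b$, $PV(\theta)\le b$ and $P(\theta,\cdot)\ge\beta\nu$ for $\theta\in C$.

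We use three known results.

**(F1)** [3, Theorem 1.1]. Under $\mathcal D(\lambda,b,\beta)$, we have $\|P^n(\theta,\cdot)-\Pi\|_{\rm TV}\le MV(\theta)\rho^n$, where $M<\infty$ and $\rho<1$ depend only on $(\lambda,b,\beta)$.

**(F2)** [21]; see also [2]. If $P$ is $\Pi$-reversible and $f\in L^2(\Pi)$, then $\|\sup_{n\ge0}|P^{2n}f|\|_2\le2\|f\|_2$. Applying this to $f$ and $Pf$ gives $\|\sup_{n\ge0}|P^nf|\|_2^2\le8\|f\|_2^2$.

**(F3)** [6, Corollary 3.1 and the remarks after it]. For each $t$, let $M_t$ be a sum of $t$ martingale differences. Suppose their conditional third absolute moments are uniformly bounded, and the average of their conditional variances tends in probability to a constant $\sigma^2$. Then $M_t/\sqrt t\Rightarrow\mathsf N(0,\sigma^2)$.

### 2.3. Notations

Our lower bounds use the following assumption.

$(\mathcal B)$: The set $\Theta$ is convex with non-empty interior, the posterior has a strictly positive Lebesgue density on $\Theta$, and $\theta\mapsto p_\theta$ is continuous in total variation.

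For $0<\delta<1$, define
$$\Lambda=\log\frac1\delta,\qquad \ell_1=\frac{1-\delta}{\Lambda},\qquad \ell_2=e^{\delta/\ell_1-1},$$
$$\kappa_1=\log\ell_1+\frac1{\ell_1}-1,\qquad \kappa_2=\ell_2-\frac{\delta}{\ell_1}.$$
Lemma 1 shows that $\ell_i\in(\delta,1)$ and $\kappa_i>0$. Taylor expansion gives $\kappa_i\sim(1-\delta)^2/8$ as $\delta\to1$. Put $\alpha_i=(1-\ell_i)/(1-\delta)$, so that $\ell_i=1-\alpha_i+\delta\alpha_i$. Define random variables
$$\zeta_1=\begin{cases}\log(\ell_1/\delta)&\text{w.p. }\alpha_1,\\ \log\ell_1&\text{w.p. }1-\alpha_1,\end{cases}\qquad
\zeta_2=\begin{cases}\log(\delta/\ell_2)&\text{w.p. }\delta\alpha_2,\\ \log(1/\ell_2)&\text{w.p. }1-\alpha_2,\\ 0&\text{otherwise.}\end{cases}$$
Then $\mathbb E\zeta_i=\kappa_i$. Let $\sigma_i^2=\operatorname{Var}\zeta_i>0$, and let $S^{(i)}_n$ be a sum of $n$ independent copies of $\zeta_i$.

For $\delta=0$ we use only the index $2$, with $\Lambda=\infty$ and $\delta/\ell_1=0$. Then $\ell_2=\kappa_2=1/e$, the variable $\zeta_2$ is Bernoulli$(1/e)$, and $\sigma_2=\sqrt{e-1}/e$.

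Finally, $\Phi$ is the standard normal distribution function and $z=\Phi^{-1}(3/4)$.

## 3. Theoretical results

### 3.1. Summary of main results

Fix the model and the posterior. With suprema taken over proposal densities, define
$$T_1(t)=\sup\{t_{\rm mix}(P_{\rm EX}):t_{\rm mix}(P_{\rm MH})\le t\},$$
$$T_2(t)=\sup\{t_{\rm mix}(P^L_{\rm MH}):t_{\rm mix}(P_{\rm EX})\le t\}.$$

- **Question 1:** How fast do $T_1$ and $T_2$ grow?
- **Question 2:** When does a drift and minorization condition for $P_{\rm MH}$ control $P_{\rm EX}$?

Both answers depend on how quickly one can tell the two chains apart from their accepted moves. The maximal rate at which evidence accumulates is $\kappa_1$ along the Metropolis–Hastings chain and $\kappa_2$ along the exchange chain. Section 3.2 turns this into upper bounds. Section 3.3 constructs proposals that carry out a sequential test and release the chain into the bulk of the posterior only when the test stops. Sections 3.4 and 3.5 answer the two questions.

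### 3.2. Upper bounds and Peskun's ordering

We begin with two converses of Jensen's inequality. The first is classical: $e^{\kappa_1}$ is Specht's ratio [20].

**Lemma 1.** *Let $r$ be a random variable in $[\delta,1]$ with mean $\bar r$. Then*
$$\log\bar r-\mathbb E\log r\le\kappa_1\quad(0<\delta<1),$$
$$\mathbb E[r\log r]-\bar r\log\bar r\le\kappa_2\quad(0\le\delta<1).$$
*Equality holds in the $i$-th inequality exactly when $r=\delta$ with probability $\alpha_i$ and $r=1$ otherwise.*

*Proof.* By strict convexity, $-\log r\le(1-r)/\ell_1$ and $r\log r\le-(\delta/\ell_1)(1-r)$ on $[\delta,1]$, with equality only at the endpoints. The two left-hand sides in the lemma are therefore at most
$$\log\bar r+(1-\bar r)/\ell_1\qquad\text{and}\qquad-\bar r\log\bar r-(\delta/\ell_1)(1-\bar r).$$
These functions of $\bar r$ are strictly concave and vanish at $\delta$ and $1$. Their maxima are attained at $\ell_1$ and $\ell_2$ and equal $\kappa_1$ and $\kappa_2$. ∎

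Let $K$ be a $\delta$-thinning of $P$. We treat two cases together. In each, $A$ is the chain known to mix and $B$ is the chain to be bounded.

- Case 1: $\delta>0$ and $(A,B,c)=(P,K,\delta)$.
- Case 2: $\delta\ge0$ and $(A,B,c)=(K,P^L,1/2)$.

Let $m(\theta)=P(\theta,\Theta\setminus\{\theta\})$. Let $\mu_\theta$ be the law of $r(\theta,\theta')$ when $\theta'\sim P(\theta,\cdot)$ is conditioned to differ from $\theta$, and let $\bar r(\theta)$ be its mean. If $m(\theta)=0$, take $\mu_\theta$ to be the point mass at $1$. Set $\xi(\theta,\theta)=0$, and for $\theta'\ne\theta$ set
$$\xi(\theta,\theta')=\log\frac{\bar r(\theta)}{r(\theta,\theta')}\ \text{ in Case 1},\qquad \xi(\theta,\theta')=\log\frac{r(\theta,\theta')}{\bar r(\theta)}\ \text{ in Case 2}.$$
In Case 2 we put $\xi=-\infty$ where $r=0$; the chain $A$ never makes such a move. For a path $(X_n)$, let $L_t=\sum_{n=1}^t\xi(X_{n-1},X_n)$.

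**Lemma 2.** *Suppose $t_{\rm mix}(A)\le t$. Suppose also that, for some $H$ and $\eta>0$, the $A$-chain satisfies $\mathbb P_\theta(L_t\le H)\ge\frac14+2\eta$ for all $\theta$. Then*
$$t_{\rm mix}(B)\le\frac tc\Big(1+\log\frac{128}\eta+\frac{8e^H}\eta\Big).$$

*Proof. Step 1: spectral gap.* The operator $f\mapsto A^tf-\Pi(f)$ has norm at most $1/2$ on $L^\infty(\Pi)$. By reversibility the same holds on $L^1$, and by interpolation on $L^2$. So on mean-zero functions in $L^2(\Pi)$,
$$\|A\|\le2^{-1/t}\le1-\frac1{2t}.$$
In Case 1, $B=\delta A+(1-\delta)R$ for a reversible Markov kernel $R$. In Case 2, $B$ is a positive operator whose Dirichlet form is at least half that of $A$. In both cases $\|B\|\le1-c/(2t)$.

*Step 2: a large good set.* Fix a measurable set $F$ and put $f=\mathbf 1_F-\Pi(F)$. Define
$$n_0=\Big\lceil\frac tc\log\frac{128}\eta\Big\rceil,\qquad G=\Big\{\theta:\sup_{n\ge n_0}|B^nf(\theta)|\le\frac18\Big\}.$$
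By (F2), Markov's inequality and $\|f\|_2^2\le1/4$,
$$\Pi(G^c)\le512\,\|B^{n_0}f\|_2^2\le128\,e^{-cn_0/t}\le\eta.$$

*Step 3: change of measure.* Let $g=1/\bar r$ in Case 1 and $g=2\bar r$ in Case 2, so that $0\le g\le1/c$. Let $\tilde B(\theta,\cdot)$ equal $g(\theta)B(\theta,\cdot)$ away from $\theta$, with the remaining mass at $\theta$. This is a Markov kernel with the same holding probabilities as $A$, and
$$A(\theta,d\theta')=e^{\xi(\theta,\theta')}\tilde B(\theta,d\theta').$$
Since $A^t(\theta,G)\ge3/4-\eta$, the event $\{X_t\in G,\ L_t\le H\}$ has probability at least $\eta$ under $A$. Hence $\tilde B^t(\theta,G)\ge\eta e^{-H}$ for every $\theta$. The expected hitting time $\varphi(\theta)$ of $G$ under $\tilde B$ is therefore at most $te^H/\eta$.

*Step 4: return to $B$.* Outside $G$ we have $1=(I-\tilde B)\varphi=g\,(I-B)\varphi$, so $(I-B)\varphi\ge c$ there. By optional stopping, the hitting time $\tau_G$ under $B$ satisfies $\mathbb E_\theta\tau_G\le te^H/(c\eta)$. Put $n_1=\lfloor8te^H/(c\eta)\rfloor$. The strong Markov property gives
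$$|B^{n_0+n_1}f(\theta)|\le\tfrac18+\mathbb P_\theta(\tau_G>n_1)\le\tfrac14.$$
The number $n_0+n_1$ depends on neither $F$ nor $\theta$, which proves the lemma. ∎

The next lemma controls $L_t$. The chain may change the variance of the increments as it moves, but it can do so only by lowering their mean.

**Lemma 3.** *In Case $i$, the $A$-chain satisfies*
$$\mathbb P_\theta\big(L_t\le\kappa_it+\Lambda_i\sqrt t\big)\ge\tfrac34,\qquad\text{where }\Lambda_1=\Lambda,\ \ \Lambda_2=\min\{\Lambda,3\}.\tag{3.1}$$
*Moreover, for fixed $\delta$ and $y\in\mathbb R$,*
$$\liminf_{t\to\infty}\ \inf_{P,K,\theta}\ \mathbb P_\theta\big(L_t\le\kappa_it+y\sigma_i\sqrt t\big)\ge\Phi(y).\tag{3.2}$$

*Proof.* Given the past, the law of $\xi_n=\xi(X_{n-1},X_n)$ is determined by the pair $(m,\mu)$ at $X_{n-1}$. Its $j$-th moment in the two cases is, respectively,
$$m\int\log^j(\bar r/r)\,\mu(dr)\qquad\text{and}\qquad m\int r\log^j(r/\bar r)\,\mu(dr).$$
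Let $e_n$ and $v_n$ be its conditional mean and variance. By Lemma 1, $0\le e_n\le\kappa_i$.

If $\delta>0$, the conditional law lies in an interval of length $\Lambda$ containing $0$, so $v_n\le\Lambda^2/4$. In Case 2, for every $\delta\ge0$, the $j$-th absolute moment is at most
$$\int r|\log r|^j\,\mu(dr)+\bar r|\log\bar r|^j\le2(j/e)^j.$$
Chebyshev's inequality for the martingale $M_t=\sum_{n\le t}(\xi_n-e_n)$ now gives (3.1).

For (3.2), note that the pairs $(m,\mu)$ form a compact set when laws on $[\delta,1]$ carry the weak topology. The mean is continuous on this set and, by Lemma 1, has a unique maximizer. At the maximizer, $\xi_n$ has the law of $\zeta_i$. The variance is bounded and is continuous at the maximizer. Hence for every $\omega>0$ there is $C_\omega<\infty$, depending only on $\omega$ and $\delta$, such that
$$|v_n-\sigma_i^2|\le\omega+C_\omega(\kappa_i-e_n).$$

Take any sequence of chains and starting points indexed by $t$. The process $D_n=\sum_{j\le n}(\kappa_i-e_j)$ is predictable and non-decreasing, and $L_t-\kappa_it=M_t-D_t$. Form $M_t'$ from $M_t$ by replacing the $n$-th increment with an independent $\mathsf N(0,\sigma_i^2)$ variable whenever $D_n>t^{2/3}$. The conditional variances of $M_t'$ sum to $t\sigma_i^2$ up to an error of at most $\omega t+C_\omega t^{2/3}$. Since $\omega$ is arbitrary, (F3) gives $M_t'/\sqrt t\Rightarrow\mathsf N(0,\sigma_i^2)$.

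On $\{D_t\le t^{2/3}\}$ we have $M_t=M_t'$. Therefore
$$\mathbb P(M_t-D_t>y\sigma_i\sqrt t)\le\mathbb P(M_t'>y\sigma_i\sqrt t)+\mathbb P(M_t>t^{2/3}+y\sigma_i\sqrt t).$$
The first term tends to $1-\Phi(y)$. The second is $O(t^{-1/3})$ by Chebyshev's inequality. ∎

**Theorem 1.** *Let $K$ be a $\delta$-thinning of $P$, with $0\le\delta<1$.*

1. *If $\delta>0$ and $t_{\rm mix}(P)\le t$, then $t_{\rm mix}(K)\le(40/\delta)\,t\exp(\kappa_1t+\Lambda\sqrt t)$.*
2. *If $t_{\rm mix}(K)\le t$, then $t_{\rm mix}(P^L)\le80\,t\exp(\kappa_2t+\min\{\Lambda,3\}\sqrt t)$.*

*For fixed $\delta$, the bound in part $i$ can be replaced by $\exp(\kappa_it-z\sigma_i\sqrt t+o(\sqrt t))$, uniformly in $P$ and $K$.*

*Proof.* For parts 1 and 2, apply Lemma 2 with $\eta=1/4$ and (3.1), noting that $1+\log512<8$. For the last claim, fix $y>-z$ and choose $\eta>0$ with $1/4+2\eta<\Phi(y)$. Lemma 2 and (3.2) give
$$\log t_{\rm mix}(B)\le\kappa_it+y\sigma_i\sqrt t+O(\log t).$$
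Now let $y\downarrow-z$. ∎

### 3.3. Proposals that run a sequential test

A *tree* is a finite non-empty set $W$ of binary words, closed under taking prefixes, in which each word $u$ has either both children $u0,u1$ or neither. A word with no children is a *leaf*. Given $\alpha\in(0,1]$, consider two chains on words.

- The chain $Y$ appends $1$ with probability $\alpha$ and $0$ with probability $1-\alpha$.
- The chain $Y'$ appends $1$ with probability $\delta\alpha$, appends $0$ with probability $1-\alpha$, and otherwise stays put.

Let $\tau$ and $\tau'$ be the times at which they reach a leaf of $W$. The next lemma realizes both chains inside a given posterior.

**Lemma 4.** *Assume $(\mathcal B)$ and $0\le\delta<1$, and fix $W$ and $\alpha$. For small $\gamma>0$ there are a proposal density $q_\gamma$ and a partition of $\Theta$ into cells $C$ and $(\Theta_u)_{u\in W}$ with the following properties as $\gamma\to0$, uniformly in $\theta$.*

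*(a) If $\theta\in\Theta_u$ and $u$ is not a leaf, the one-step probabilities of the cells under $P_{\rm MH}$ and $P_{\rm EX}$ converge to those of $Y$ and $Y'$, respectively.*

*(b) $\Pi(C)\to1$. If $\theta$ lies in $C$ or in a leaf cell, then $P_{\rm MH}(\theta,\cdot)\ge(1-o(1))\,\Pi(\cdot|C)$.*

*(c) For fixed $n\ge0$ and $j\ge1$,*
$$\|P_{\rm MH}^{n+1}(\theta,\cdot)-\Pi\|_{\rm TV}\le\max_{u\in W}\mathbb P_u(\tau>n)+o(1),$$
$$\|P_{\rm EX}^{n+j}(\theta,\cdot)-\Pi\|_{\rm TV}\le\max_{u\in W}\mathbb P_u(\tau'>n)+(1-\delta)^j+o(1).$$

*(d) From $\theta\in\Theta_\emptyset$, the distance to $\Pi$ after $n$ steps is at least $\mathbb P_\emptyset(\tau'>n)-o(1)$ for $P_{\rm EX}$. It is at least $\mathbb P_\emptyset(\tau>n)-o(1)$ for $P_{\rm MH}$ and for $P_{\rm MH}^L$.*

*Proof.* Choose $\theta_0,\theta_1$ with $\|p_{\theta_0}-p_{\theta_1}\|_{\rm TV}\ge1-\delta-\gamma$. For $k=0,1$, put
$$U_k=\{\theta:\|p_\theta-p_{\theta_k}\|_{\rm TV}<\gamma\}.$$
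These sets have positive posterior mass by $(\mathcal B)$, and they are disjoint for small $\gamma$.

Let $N$ be the greatest length of a word in $W$. Choose $\varepsilon\in(0,\gamma]$ with $|W|\varepsilon\le\min_k\Pi(U_k)$. Since $\Pi$ has no atoms, there are disjoint sets $\Theta_u$ with
$$\Pi(\Theta_u)=\varepsilon^{N+1-|u|},$$
such that $\Theta_u\subset U_0$ if $u$ has an even number of ones and $\Theta_u\subset U_1$ otherwise. Let $C=\Theta_*$ be the rest of $\Theta$.

Define a matrix $Q$ on $W\cup\{*\}$. Its forward entries are
$$Q(u,u1)=(1-\sqrt\varepsilon)\alpha,\qquad Q(u,u0)=(1-\sqrt\varepsilon)(1-\alpha)$$
for non-leaves $u$, and $Q(u,*)=1-\sqrt\varepsilon$ for leaves $u$. Define the reverse entries by $\Pi(\Theta_v)Q(v,u)=\Pi(\Theta_u)Q(u,v)$; they are $O(\varepsilon)$. All other off-diagonal entries vanish. For small $\gamma$, non-negative diagonal entries make $Q$ stochastic. Set
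$$q_\gamma(\theta,\theta')=Q(u,v)\,\frac{\pi(\theta'|x)}{\Pi(\Theta_v)},\qquad\theta\in\Theta_u,\ \theta'\in\Theta_v.$$

This proposal is $\Pi$-reversible. So $a=1$ for every proposed move, and $P_{\rm MH}$ is the proposal kernel itself. The exchange algorithm accepts with probability $1-\|p_\theta-p_{\theta'}\|_{\rm TV}$. This is at least $1-2\gamma$ for a move within one $U_k$, and lies in $[\delta,\delta+3\gamma]$ for a move between $U_0$ and $U_1$. This proves (a) and (b).

Let $E$ be the union of $C$ and the leaf cells. By (b) and thinning, each chain leaves $E$ in one step with probability $o(1)$. By (a), when started in $\Theta_u$, the two chains are outside $E$ at time $n$ with probabilities $\mathbb P_u(\tau>n)+o(1)$ and $\mathbb P_u(\tau'>n)+o(1)$. Since $\Pi(E)\to1$, this gives (d). The same argument covers $P^L_{\rm MH}$, because laziness only delays $Y$.

For (c), couple the chain from time $n$ onwards with a stationary copy. While both copies are in $E$, (b) lets them meet in one step with probability $1-o(1)$ under $P_{\rm MH}$. Under $P_{\rm EX}\ge\delta P_{\rm MH}$, they meet with probability at least $\delta-o(1)$ at each step. ∎

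We now choose the tree. The test must stop quickly from every word, whatever evidence that word already contains, and the CUSUM rule has this property.

**Lemma 5.** *Let $H\ge\log2$, let $k\ge1$ be an integer, and put $N=k\lfloor e^H/2\rfloor$.*

1. *If $0<\delta<1$ and $\alpha=\alpha_1$, there is a tree such that, for all $n$,*
$$\max_u\mathbb P_u(\tau>n+k-1)\le\mathbb P(S_n^{(1)}<H),\qquad\mathbb P_\emptyset(\tau'\ge N)\ge\tfrac12.$$
2. *If $0\le\delta<1$, $\alpha=\alpha_2$ and $k=1$, there is a tree such that, for all $n$,*
$$\max_u\mathbb P_u(\tau'>n)\le\mathbb P(S_n^{(2)}<H),\qquad\mathbb P_\emptyset(\tau\ge N)\ge\tfrac12.$$

*Proof.* Give each letter a score:

- in part 1, $s(0)=\log\ell_1$ and $s(1)=\log(\ell_1/\delta)$;
- in part 2, $s(0)=\log(1/\ell_2)$ and $s(1)=\log(\delta/\ell_2)$, which is $-\infty$ if $\delta=0$.

Say that a word $u$ *signals* if $\sum_{l=jk+1}^{|u|}s(u_l)\ge H$ for some integer $j\ge0$. Let $W$ consist of the words of length at most $N$ with no signalling proper prefix. For the estimates below, let the chains continue to append letters after reaching a leaf.

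In part 1, $Y$ reaches a length divisible by $k$ within $k-1$ steps. Its next $n$ letters have total score distributed as $S_n^{(1)}$. In part 2, the letters appended by $Y'$ in $n$ steps have total score distributed as $S_n^{(2)}$. In either case, a total of at least $H$ means that a leaf has been reached. This proves the first bound in each part.

For the second bound, consider the successive letters appended by $Y'$ in part 1 and by $Y$ in part 2. They are independent and equal $1$ with probability $\delta\alpha_1/\ell_1$ and $\alpha_2$, respectively. In both cases $\mathbb Ee^{s}=1$. For each $j$, the exponential of the score accumulated after position $jk$ is thus a non-negative martingale of mean one. It ever reaches $e^H$ with probability at most $e^{-H}$. So a signal occurs among the first $N$ letters with probability at most $(N/k)e^{-H}\le1/2$. Without a signal, reaching a leaf takes at least $N$ steps. ∎

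### 3.4. Worst-case mixing times

We can now answer Question 1.

**Theorem 2.** *Assume $(\mathcal B)$ and $0<\delta<1$. For $i=1,2$, as $t\to\infty$,*
$$\log T_i(t)=\kappa_it-z\sigma_i\sqrt t+o(\sqrt t).$$

*Proof.* The upper bounds follow from Theorem 1 and (2.1). For the lower bounds fix $y>z$, so that $\Phi(-y)<1/4$. If $i=1$, let $j=1$. If $i=2$, fix $j$ with $\Phi(-y)+(1-\delta)^j<1/4$. Put
$$n=t-j,\qquad H=\kappa_in-y\sigma_i\sqrt n.$$
By the central limit theorem, $\mathbb P(S_n^{(i)}<H)\to\Phi(-y)$.

For large $t$, take the tree from part $i$ of Lemma 5 with $k=1$, and then take $\gamma$ small in Lemma 4. If $i=1$, part (c) of that lemma gives $t_{\rm mix}(P_{\rm MH})\le t$. Part (d), applied at time $N-1$, gives $t_{\rm mix}(P_{\rm EX})\ge N=\lfloor e^H/2\rfloor$. If $i=2$, the same two parts give $t_{\rm mix}(P_{\rm EX})\le t$ and $t_{\rm mix}(P_{\rm MH}^L)\ge N$. Hence
$$\log T_i(t)\ge\kappa_it-y\sigma_i\sqrt t-O(1).$$
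Letting $y\downarrow z$ completes the proof. ∎

**Remark 1.** In [23, Example 3], the exchange chain is faster because the Metropolis–Hastings chain is periodic, an obstacle that laziness removes. Theorem 2 shows that the exchange chain can be exponentially faster than the lazy chain as well.

The case $\delta=0$ of the argument concerns Peskun's ordering alone.

**Corollary 1.** *Consider all pairs of reversible kernels $P,K$ on Borel subsets of Euclidean space, with a common stationary distribution, such that $K$ is a $0$-thinning of $P$ and $t_{\rm mix}(K)\le t$. The supremum of $t_{\rm mix}(P^L)$ over these pairs is*
$$\exp\Big(\frac{t-z\sqrt{(e-1)t}}{e}+o(\sqrt t)\Big).$$

*Proof.* The upper bound is Theorem 1. For the lower bound, let $\Pi$ be uniform on $[0,1]$ and let $U_0,U_1$ be its two halves. Let $P$ be the proposal kernel constructed in Lemma 4. Obtain $K$ by rejecting all moves between $\Theta_u$ and $\Theta_{u1}$, for every $u$.

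The proof of Lemma 4 applies with $\delta=0$ and with $K$ in place of $P_{\rm EX}$. Moves into $C$ are never rejected, so (c) holds with $j=1$ and without the term $(1-\delta)^j$. The proof of Theorem 2 for $i=2$ then applies with $j=1$. ∎

This extremal pair has a simple description. Apart from the cut-off at length $N$, both chains wait for a run of about $t/e$ zeros, and a zero is proposed with probability $1/e$. The chain $K$ rejects every one and completes the run in about $t$ steps. The chain $P$ accepts the ones and keeps starting over.

The next result is uniform in $\delta$. It shows when a constant-factor comparison is available, and that uniform non-negligibility is necessary for any comparison.

**Corollary 2.** *Assume $(\mathcal B)$ and let $t\ge2$ be an integer. If $\delta=0$, then $T_1(t)=\infty$. If $0<\delta<1$, then*
$$\frac1{12}\exp\Big(\frac{\kappa_1t}2-\Lambda\sqrt t\Big)\le\frac{T_1(t)}t\le\frac{40}\delta\exp\big(\kappa_1t+\Lambda\sqrt t\big).$$
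*In particular, along any sequence of such models and times with $1/2\le\delta<1$, the ratio $T_1(t)/t$ is bounded if and only if $(1-\delta)\sqrt t$ is bounded.*

*Proof.* If $\delta=0$, apply Lemma 4 with $W=\{\emptyset,0,1\}$ and $\alpha=1$. Then $\tau\le1$, while $\tau'=\infty$ from the root.

Let $\delta>0$. The upper bound is Theorem 1. For the lower bound, put $k=\lfloor t/2\rfloor$, $n=t-k$ and $H=\kappa_1n-\Lambda\sqrt t$. Since $\sigma_1^2\le\Lambda^2/4$, Chebyshev's inequality gives $\mathbb P(S_n^{(1)}<H)\le n/(4t)<1/4$.

If $e^H\ge2$, Lemmas 4 and 5 give $T_1(t)\ge k\lfloor e^H/2\rfloor\ge te^H/12$. If $e^H<2$, apply Lemma 4 to the full binary tree of depth $t-1$. This gives $T_1(t)\ge t-1\ge te^H/12$.

The last claim follows because $\kappa_1$, $\Lambda^2$ and $(1-\delta)^2$ are within constant factors of each other on $[1/2,1)$. ∎

**Remark 2.** Relative perturbations slightly larger than $t^{-1/2}$ also suffice in the graph examples of Hermon and Peres, who ask whether smaller ones can change the order of the mixing time [8, Remark 1.10]. For thinnings, Theorem 1 rules this out, up to passing to the lazy chain in part 2.

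### 3.5. Drift and minorization for the exchange chain

We turn to Question 2. The inequality $P_{\rm EX}\le P_{\rm MH}+(1-\delta)I$ transfers a drift condition when $\lambda<\delta$. The exact threshold is larger.

**Theorem 3.** *Let $0<\delta<1$ and $0<\lambda<1$.*

1. *Suppose $g=\log(1/\lambda)-\kappa_1>0$, and put $s=4g/(4g+\Lambda^2)$. If $P_{\rm MH}$ satisfies $\mathcal D(\lambda,b,\beta)$ with drift function $V$, then $P_{\rm EX}$ satisfies*
$$\mathcal D\big(1-\delta(1-e^{-sg/2}),\ 2b,\ \delta\beta\big)$$
*with drift function $V^s$. Consequently $\|P_{\rm EX}^n(\theta,\cdot)-\Pi\|_{\rm TV}\le MV(\theta)^s\rho^n$, where $M$ and $\rho<1$ depend only on $(\lambda,b,\beta,\delta)$.*

2. *Assume $(\mathcal B)$ and $\lambda\ge e^{-\kappa_1}$. There is a finite $v=v(\lambda,\delta)$ with the following property. Let $\Delta(n)$ be the supremum of $\|P_{\rm EX}^n(\theta,\cdot)-\Pi\|_{\rm TV}$ over all $(q,V,\theta)$ such that $P_{\rm MH}$ satisfies $\mathcal D(\lambda,2,1/2)$ with drift function $V$, and $V(\theta)=v$. If $\lambda>e^{-\kappa_1}$, then $\Delta(n)\ge1/2$ for every $n$. If $\lambda=e^{-\kappa_1}$, then $\sum_n\Delta(n)=\infty$.*

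Thus, for $\lambda\ge e^{-\kappa_1}$, no bound of the form $F(V(\theta))\rho^n$ with $\rho<1$ follows from the drift and minorization condition. This remains so if $F$ and $\rho$ may depend on the model and the posterior.

*Proof. Part 1.* Fix $\theta\notin C$ and let $\theta'\sim P_{\rm MH}(\theta,\cdot)$. Put $U=V(\theta')/V(\theta)$, so that $\mathbb EU\le\lambda$. Write $r=r(\theta,\theta')$ with $r(\theta,\theta)=1$, and let $R=r/\mathbb Er$. Then
$$\frac{P_{\rm EX}V^s(\theta)}{V^s(\theta)}=1-(\mathbb Er)\big(1-\mathbb E[RU^s]\big).\tag{3.3}$$

Let $\tilde{\mathbb E}$ denote expectation under the law tilted by $R$. The variable $\delta/r$ lies in $[\delta,1]$ and has tilted mean $\delta/\mathbb Er$. Applying Lemma 1 to it gives $\tilde{\mathbb E}\log R\le\kappa_1$.

Put $h=s/(1-s)=4g/\Lambda^2$. Since $\log R$ lies in an interval of length $\Lambda$, Hoeffding's lemma gives
$$\mathbb ER^{1+h}=\tilde{\mathbb E}e^{h\log R}\le\exp(h\kappa_1+h^2\Lambda^2/8)=\exp\big(h(\kappa_1+g/2)\big).$$
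By Hölder's inequality,
$$\mathbb E[RU^s]\le(\mathbb ER^{1+h})^{1-s}\lambda^s\le e^{-sg/2}.$$
With (3.3) and $\mathbb Er\ge\delta$, this is the required drift inequality. On $C$ we have $P_{\rm EX}V^s\le V+P_{\rm MH}V\le2b$ and $P_{\rm EX}\ge\delta P_{\rm MH}\ge\delta\beta\nu$. The final bound is (F1).

*Part 2.* Take $\alpha=(1-\alpha_1)/\ell_1$, so that $1-\alpha=\delta\alpha_1/\ell_1$. Attach to the two letters the multipliers
$$y_0=\lambda\ell_1/\delta,\qquad y_1=\lambda\ell_1.$$
Under $Y$, the mean multiplier is $(1-\alpha)y_0+\alpha y_1=\lambda$. Under $Y'$, each appended letter is $0$ with probability $\alpha_1$, so the logarithm of its multiplier has the law of $\log\lambda+\zeta_1$.

Put $v_1=1/(\lambda^2\ell_1)$, and let $v_0\ge v_1$ be chosen below. For a word $u$, define $w(u)=v_0\prod_ly_{u_l}$. Fix $n$ and put $N=n+1$. Let $W$ be the tree obtained by stopping as soon as $w(u)<v_1$ or $|u|=N$. Every $u\in W$ satisfies $w(u)\ge v_1y_1=1/\lambda$. Apply Lemma 4, and define
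$$V=1\ \text{ on }C,\qquad V=\Big(2-\frac{|u|}{N+1}\Big)w(u)\ \text{ on }\Theta_u.$$
The finitely many values of $V$ do not depend on $\gamma$.

As $\gamma\to0$, on a non-leaf cell $\Theta_u$,
$$P_{\rm MH}V\to\lambda\Big(2-\frac{|u|+1}{N+1}\Big)w(u)<\lambda V.$$
On a leaf cell, $P_{\rm MH}V\to1<\lambda V$. On $C$, $P_{\rm MH}V\to1$, and Lemma 4(b) supplies the minorization. So $\mathcal D(\lambda,2,1/2)$ holds for small $\gamma$. On $\Theta_\emptyset$ we have $V=v:=2v_0$.

Let $J$ be the first $j$ for which $j\log\lambda+S_j^{(1)}<-\log(v_0/v_1)$. The chain $Y'$ appends at most one letter per step, so Lemma 4(d) gives
$$\Delta(n)\ge\mathbb P_\emptyset(\tau'>n)\ge\mathbb P(J>n).$$
The walk defining $J$ has drift $\log\lambda+\kappa_1$. If the drift is positive, the infimum of the walk is almost surely finite, and we choose $v_0$ so large that $\mathbb P(J=\infty)\ge1/2$. If the drift is zero, take $v_0=v_1$. The walk is strictly negative at time $J$, so Wald's identity forces $\mathbb EJ=\infty$. Hence $\sum_n\mathbb P(J>n)=\infty$. ∎

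### 3.6. Applications: Bernoulli, Ising and random graph models

**Example 2 (One Bernoulli observation).** Let $p_\theta=\mathrm{Bern}(\theta)$ on $\Theta=[1/4,3/4]$, with a truncated Beta prior. This is a case of [23, Example 5]. Here $\delta=1/2$, and
$$e^{\kappa_1}=\frac{2}{e\log2}\approx1.061,\qquad e^{\kappa_2}=\frac{e^{2/e}}2\approx1.044.$$
The minorization arguments of [23] lose a factor of at least $2$ per step in each direction. By Theorem 2, the exact growth rates for mixing times are these two numbers. By Theorem 3, drift conditions are guaranteed to transfer exactly when $\lambda<(e\log2)/2\approx0.942$, whereas the direct comparison requires $\lambda<1/2$.

**Example 3 (Ising and exponential random graph models, revisited).** In Example 1, let $T$ be non-constant, let $\Theta$ be compact and convex with non-empty interior, and let the prior density be positive. The sample space is finite and each $p_\theta(w)$ is positive and continuous in $\theta$. So $(\mathcal B)$ holds and $0<\delta<1$, and Theorems 2 and 3 apply, however small $\Theta$ is.

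If instead $\Theta=\mathbb R^d$, choose a direction $\eta$ in which $\eta\cdot T$ is non-constant. As $s\to\pm\infty$, the laws $p_{s\eta}$ concentrate on the maximizers and on the minimizers of $\eta\cdot T$. Hence $\delta=0$, and $T_1(2)=\infty$ by Corollary 2.

## 4. Conclusion

Under $(\mathcal B)$ and with $0<\delta<1$, the worst-case relation between the mixing times of the exchange algorithm and Metropolis–Hastings is governed, to second order in the exponent, by $\delta$ alone. The exponential losses in Theorems 4 and 5 of [23] can be reduced to the rates $\kappa_2$ and $\kappa_1$, and no further. The rate $\kappa_1$ also decides whether a drift and minorization analysis of the ideal chain yields a geometric bound for the chain that is actually run.

These are statements about worst-case proposals and starting points. By Step 1 of Lemma 2, if $t_{\rm mix}(P_{\rm MH})\le t$ and the initial law has density at most $M$ with respect to $\Pi$, the exchange chain mixes in $O(t\log(2M)/\delta)$ steps. The slow starting points must therefore have very small posterior mass, as they do in our examples. Our extremal proposals are symmetric when the posterior is uniform, but they are not translation invariant. We have not determined the best exponents within narrower classes of proposals.

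## References

[1] Aldous, D. (1982). Some inequalities for reversible Markov chains. *J. London Math. Soc.* 25, 564–576.

[2] Basu, R., Hermon, J. and Peres, Y. (2017). Characterization of cutoff for reversible Markov chains. *Ann. Probab.* 45, 1448–1487.

[3] Baxendale, P. H. (2005). Renewal theory and computable convergence rates for geometrically ergodic Markov chains. *Ann. Appl. Probab.* 15, 700–738.

[4] Benjamini, I. (1991). Instability of the Liouville property for quasi-isometric graphs and manifolds of polynomial volume growth. *J. Theoret. Probab.* 4, 631–637.

[5] Ding, J. and Peres, Y. (2013). Sensitivity of mixing times. *Electron. Commun. Probab.* 18. arXiv:1304.0244.

[6] Hall, P. and Heyde, C. C. (1980). *Martingale Limit Theory and Its Application.* Academic Press.

[7] Hermon, J. and Kozma, G. (2020). Sensitivity of mixing times of Cayley graphs. arXiv:2008.07517.

[8] Hermon, J. and Peres, Y. (2018). On sensitivity of mixing times and cutoff. *Electron. J. Probab.* 23. arXiv:1610.04357.

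[9] Lai, T. L. (1998). Information bounds and quick detection of parameter changes in stochastic systems. *IEEE Trans. Inform. Theory* 44, 2917–2929.

[10] Lorden, G. (1971). Procedures for reacting to a change in distribution. *Ann. Math. Statist.* 42, 1897–1908.

[11] Lyons, T. (1987). Instability of the Liouville property for quasi-isometric Riemannian manifolds and reversible Markov chains. *J. Differential Geom.* 26, 33–66.

[12] Medina-Aguayo, F. J., Lee, A. and Roberts, G. O. (2016). Stability of noisy Metropolis–Hastings. *Stat. Comput.* 26, 1187–1211.

[13] Murray, I., Ghahramani, Z. and MacKay, D. J. C. (2006). MCMC for doubly-intractable distributions. *Proc. 22nd Conference on Uncertainty in Artificial Intelligence.* arXiv:1206.6848.

[14] Nicholls, G. K., Fox, C. and Watt, A. M. (2012). Coupled MCMC with a randomized acceptance probability. arXiv:1205.6857.

[15] Oliveira, R. I. (2012). Mixing and hitting times for finite Markov chains. *Electron. J. Probab.* 17.

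[16] Page, E. S. (1954). Continuous inspection schemes. *Biometrika* 41, 100–115.

[17] Peres, Y. and Sousi, P. (2015). Mixing times are hitting times of large sets. *J. Theoret. Probab.* 28, 488–519.

[18] Peskun, P. H. (1973). Optimum Monte-Carlo sampling using Markov chains. *Biometrika* 60, 607–612.

[19] Roberts, G. O., Rosenthal, J. S. and Schwartz, P. O. (1998). Convergence properties of perturbed Markov chains. *J. Appl. Probab.* 35, 1–11.

[20] Specht, W. (1960). Zur Theorie der elementaren Mittel. *Math. Z.* 74, 91–98.

[21] Starr, N. (1966). Operator limit theorems. *Trans. Amer. Math. Soc.* 121, 90–115.

[22] Tierney, L. (1998). A note on Metropolis–Hastings kernels for general state spaces. *Ann. Appl. Probab.* 8, 1–9.

[23] Wang, G. (2022). On the theoretical properties of the exchange algorithm. *Bernoulli* 28. arXiv:2005.09235. Numbering follows the arXiv version.
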